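\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\ones}{\vec{1}}
\newcommand{\amse}{\operatorname{AMSE}}
\newcommand{\trace}{\operatorname{trace}}

\begin{document}

\begin{center}
{\LARGE\bf Optimal consensus matrices for noisy averaging\\[4pt] on bounded-range lattices}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how much the damped consensus update of Rajagopal and Wainwright can gain from a better choice of its matrix. The setting is additive node-based noise, step sizes $1/n$, and a fixed average-preserving matrix, which may be non-symmetric and have weights of either sign. On a $d$-dimensional lattice with $m$ nodes and bounded communication range, the best symmetric matrix has asymptotic mean-squared error (MSE) of order $m^{2/d}$. Using the Poisson--Jensen inequality, we prove that every matrix has asymptotic MSE at least of order $m/\log m$ for $d=1$, $\log m$ for $d=2$, and $1$ for $d\ge3$. We construct matrices that attain these orders when the range is at least $2$ (for $d=1$) or at least $48$ (for $d\ge2$). For $d\ge2$, the optimal order requires both asymmetry and negative weights.
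\end{abstract}

\section{Introduction}

In distributed averaging, the nodes of a network compute the mean of their measurements by exchanging values with their neighbors. The simplest protocols, which go back to deGroot~\cite{deGroot} and Tsitsiklis~\cite{Tsitsiklis}, store one number at each node and update it by a fixed linear rule. The choice of weights in this rule has been studied at length. Among symmetric matrices, the fastest one solves a semidefinite program~\cite{XiaoBoyd,Sun}, and on a lattice it is still limited to the speed of diffusion. Without symmetry the design problem is not convex, and much less is known; see Chen et al.~\cite{Survey} for a recent survey.

When messages are noisy, the updates must be damped. Kar and Moura~\cite{KarMoura} analyze decreasing step sizes under link noise, where the nodes agree on a random limit. Frasca et al.~\cite{Frasca} observe that under quantization, the average is preserved if each node uses the quantized version of its own value. Rajagopal and Wainwright~\cite{RW} consider step sizes $1/n$ and symmetric matrices. For node-based noise they find that the mean-squared error (MSE) decays as $1/n$, with a coefficient, the \emph{asymptotic MSE}, that for the rescaled Laplacian is of the order of the inverse spectral gap. With $m$ nodes, this is $m^2$ on the ring and $m$ on the planar lattice. Noorshams and Wainwright~\cite{NW} treat independent link noise, and replace the inverse gap in the iteration count by the diameter, using a two-phase protocol that routes partial sums. Other ways of beating diffusion enlarge the state, as do lifted Markov chains~\cite{DHN,Jung} and momentum~\cite{Olshevsky}, or converge to a weighted average, as do the asymmetric weights of Hao and Barooah~\cite{Hao}.

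Here we keep the recursion analyzed in~\cite{RW} for node-based noise, and optimize over all fixed average-preserving matrices. On a $d$-dimensional lattice whose communication range is a large enough constant ($2$ suffices for $d=1$, and $48$ for $d\ge2$), we determine the order of the best asymptotic MSE:
\begin{itemize}
\item One dimension: $m/\log m$, in place of $m^2$.
\item Two dimensions: $\log m$, in place of $m$.
\item Three or more dimensions: a constant, in place of $m^{2/d}$.
\end{itemize}
The lower bounds hold for every fixed range, including nearest neighbors. In each dimension the optimum is of smaller order than the diameter. For $d\ge2$, it is also polynomially smaller than what any Markov chain on the nodes can achieve, reversible or not. As far as we know, the order $m^{2/d}$ had not been improved for this recursion, and no lower bound growing with $m$ was known for general matrices.

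Section~\ref{SecSetup} defines the updates and the graphs. Section~\ref{SecMain} states the main theorem, derives a bound for finitely many iterations, and compares different classes of matrices. The theorem is proved in Section~\ref{SecProof}, and Section~\ref{SecDiscuss} describes what remains open.

\vspace*{.1in}
\noindent{\bf Comment on notation:} We write $f\lesssim g$ or $f=\mathcal O(g)$ if $f\le Cg$, and $f=\Theta(g)$ if also $g\lesssim f$. All constants depend only on the dimension $d$ and the range $\rho$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The vector $e_u$ is the $u$th coordinate vector, $\ones$ is the all-ones vector, and $\Pi=I-\ones\,\ones^T/m$. We abbreviate $zI+L$ to $z+L$. Vectors and matrices indexed by a subset of the nodes are extended by zero.

\section{Problem set-up}\label{SecSetup}

We first specify the recursion and its error, and then the graphs on which we study it.

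\subsection{Consensus matrices and damped updates}

Let $G=(V,E)$ be a connected graph with $m$ nodes. Node $u$ holds a measurement $x(u)$, and the goal is to compute $\theta^*=\bar x\,\ones$, where $\bar x$ is the average of the measurements. Starting from $\theta^0=x$, the nodes perform the update
\begin{equation}\label{EqnUpdate}
\theta^{n+1}=\theta^n-\epsilon_n\,L\,(\theta^n+\xi^{n+1}).
\end{equation}
Given the past, the noise $\xi^{n+1}$ has mean zero and covariance $\sigma^2I$. Thus each node produces one noisy copy of its value, which is used both by its neighbors and by the node itself. Subtractively dithered quantization without saturation is an example. This is the version of the node-based model whose update noise has covariance $\sigma^2LL^T$, as in the calculation of~\cite[Corollary 1(b)]{RW}.

We call $L\in\real^{m\times m}$ \emph{admissible} if
\begin{subequations}
\begin{align}
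&L(u,v)=0\quad\text{whenever $u\ne v$ and $(u,v)\notin E$},\label{EqnLocal}\\
&L\ones=0\quad\text{and}\quad \ones^TL=0,\label{EqnSums}\\
&\text{all eigenvalues of $L$ on $\ones^\perp$ have real part greater than $1/2$.}\label{EqnStable}
\end{align}
\end{subequations}
Condition~\eqref{EqnSums} says that consensus states are fixed and that the average is preserved. Condition~\eqref{EqnStable} is the stability condition of~\cite{RW}, stated without symmetry. The \emph{weights} of $L$ are the numbers $-L(u,v)$ for $u\ne v$, and we allow them to be negative.

\subsection{Error criterion and lattice graphs}

Take $\epsilon_n=1/(n+n_0)$ with $n_0\ge1$; a constant factor in the step size can be absorbed into $L$. For admissible $L$, the matrix $P=\int_0^\infty e^{s}e^{-sL}LL^Te^{-sL^T}ds$ satisfies $P\ones=0$ and the Lyapunov equation
\begin{equation}\label{EqnLyap}
\Big(L-\frac I2\Big)P+P\Big(L-\frac I2\Big)^T=LL^T.
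\end{equation}
By~\eqref{EqnUpdate}, the matrices $C_n=\epsilon_n^{-1}\Exs[(\theta^n-\theta^*)(\theta^n-\theta^*)^T]$, which act on $\ones^\perp$, obey
\[
C_{n+1}=C_n-\epsilon_n\big[(L-I/2)C_n+C_n(L-I/2)^T-\sigma^2LL^T\big]
\]
up to a remainder of order $\epsilon_n^2(1+\|C_n\|_F)$ for fixed $L$ and $\sigma$. This recursion is stable by~\eqref{EqnStable}, which gives the standard limit $C_n\to\sigma^2P$. The asymptotic MSE is therefore
\begin{equation}
\amse(L):=\lim_{n\to\infty}\frac nm\,\Exs\|\theta^n-\theta^*\|^2=\frac{\sigma^2}{m}\trace(P).
\end{equation}
For symmetric $L$ it equals $\frac{\sigma^2}{m}\sum_{i\ge2}\lambda_i^2/(2\lambda_i-1)$, the formula of~\cite{RW}.

The \emph{lattice of dimension $d$ and range $\rho$} has node set $\{1,\dots,N\}^d$, so that $m=N^d$. Two nodes are adjacent if their $\ell_\infty$ distance is at most $\rho$. In the \emph{periodic} lattice, coordinates are taken modulo $N$. The ring is the periodic lattice with $d=\rho=1$, and the four nearest-neighbor grid is a subgraph of the lattice with $d=2$ and $\rho=1$.

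\section{Main result and consequences}\label{SecMain}

After stating the theorem, we show that in two dimensions the gain does not require a long initial transient. We then identify the features of a matrix that make the gain possible.

\subsection{Statement of main result}

Define
\[
\varphi_d(m):=\begin{cases} m/\log m&\text{if $d=1$,}\\ \log m&\text{if $d=2$,}\\ 1&\text{if $d\ge3$.}\end{cases}
\]

\begin{theorem}\label{ThmMain}
Fix integers $d,\rho\ge1$. There are constants $c,C>0$ such that the following hold on the lattice of dimension $d$ and range $\rho$, periodic or not, for all sufficiently large $N$.
\begin{itemize}
\item[(a)] Every admissible matrix satisfies $\amse(L)\ge c\,\sigma^2\varphi_d(m)$.
\item[(b)] If $d=1$ and $\rho\ge2$, or if $d\ge2$ and $\rho\ge48$, then there is an admissible matrix with
\[
\amse(L)\le C\sigma^2\varphi_d(m).
\]
For $d\ge2$, the same matrix satisfies, for all $0<\epsilon\le c/\sqrt m$,
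\begin{equation}\label{EqnDiscrete}
\sum_{k\ge0}(1-\epsilon/2)^{-2k}\,\big\|\epsilon L(I-\epsilon L)^k\big\|_F^2\le C\epsilon\,m\,\varphi_d(m).
\end{equation}
\end{itemize}
\end{theorem}

These orders resemble the scalings $m$, $\log m$ and $1$ found by Bamieh et al.~\cite{Bamieh} for the coherence of translation-invariant networks under persistent disturbances. The two quantities are different. The ordinary Laplacian attains their scalings, whereas here it misses the optimum by a polynomial factor.

The restriction to one stored number per node is essential to part (a). With a second register, iterate averaging~\cite{Polyak} removes the graph from the asymptotic MSE. For quantization noise, encoders with memory can even converge exponentially~\cite{Li}.

\subsection{A consequence for finitely many iterations}

\begin{corollary}[Iteration count in the plane]\label{CorFinite}
Let $d=2$ and $\rho\ge48$, let $L$ be the matrix of Theorem~\ref{ThmMain}(b), and suppose that $|x(u)|\le1$ for all $u$. For each $\delta\in(0,1)$, the update~\eqref{EqnUpdate} with a suitable constant step size achieves $\frac1m\Exs\|\theta^n-\theta^*\|^2\le\delta$ after
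\[
n=\mathcal O\Big(\Big[\sqrt m+\frac{\sigma^2\log m}{\delta}\Big]\log\frac m\delta\Big)
\]
iterations.
\end{corollary}

\begin{proof}
For step size $\epsilon\le c/\sqrt m$, put $H_k=\epsilon L(I-\epsilon L)^k$. Then $(I-\epsilon L)^n\Pi=\sum_{k\ge n}H_k$, and so
\[
\theta^n-\theta^*=\sum_{k\ge n}H_kx-\sum_{k<n}H_k\xi^{n-k}.
\]
By~\eqref{EqnDiscrete} and the Cauchy--Schwarz inequality, $\|\sum_{k\ge n}H_k\|_F^2\lesssim e^{-\epsilon n}m\log m$. The noise terms are uncorrelated and $\|x\|^2\le m$, so the MSE is $\mathcal O((me^{-\epsilon n}+\sigma^2\epsilon)\log m)$. Take $\epsilon$ to be a small constant times $\min\{m^{-1/2},\,\delta/(\sigma^2\log m)\}$.
\end{proof}

The scaling obtained in~\cite{RW} is $\sigma^2m/\delta$. In Corollary~\ref{CorFinite}, the only polynomial dependence on $m$ is an additive term of the order of the diameter, up to a logarithm. Quantized messages can be forwarded without further error. In that case each iteration can also be carried out on the four nearest-neighbor grid, using message buffers and $\mathcal O(1)$ rounds.

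\subsection{Scaling behavior for specific matrix classes}

For $d\ge2$, neither negative weights nor asymmetry is enough on its own. The following lemma is proved in Appendix~\ref{AppClasses} by familiar test-function arguments (cf.~\cite{Sun}).

\begin{lemma}\label{LemClasses}
Consider the non-periodic lattice of fixed dimension $d$ and range $\rho\ge1$.
\begin{itemize}
\item[(a)] The infimum of $\amse(L)$ over symmetric admissible matrices is $\Theta(\sigma^2m^{2/d})$.
\item[(b)] Every admissible matrix with non-negative weights has $\amse(L)\gtrsim\sigma^2m^{1/d}/\log m$.
\end{itemize}
\end{lemma}

\subsection{An illustrative example}\label{SecRing}

On the nearest-neighbor ring, one negative weight already gives most of the possible gain. Put $w=8m$, and define $L_0$ by
\[
(L_0\theta)(i)=\begin{cases}0&\text{if $i=1$,}\\ w\,[\theta(i)-\theta(i-1)]&\text{if $1<i<m$,}\\ w\,[\theta(1)-\theta(m-1)]&\text{if $i=m$.}\end{cases}
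\]
Let $L=L_0+\frac1m(e_1-e_m)(e_1-e_m)^T$. The value of node $1$ is copied rapidly around the ring. Node $m$ absorbs the resulting change in the sum, and feeds it slowly back to node $1$. It thus plays the role of the surplus variable of Cai and Ishii~\cite{Cai}. Appendix~\ref{AppRing} shows that $L$ is admissible and that $\amse(L)\lesssim\sigma^2m$. This improves the order $m^2$ of~\cite{RW}, and by Theorem~\ref{ThmMain}(a) it is optimal within a factor $\mathcal O(\log m)$.

\section{Proof of Theorem~\ref{ThmMain}}\label{SecProof}

Both parts are proved by studying the transfer function
\[
T(z):=L(z+L)^{-1}=I-z(z+L)^{-1},
\]
which is the Laplace transform of $e^{-sL}L$. For admissible $L$, it is a bounded rational function on the half-plane $\operatorname{Re}z\ge-1/2$, with $T(0)=\Pi$. Write $A:=\trace(P)/m$, so that $\amse(L)=\sigma^2A$. By Plancherel's theorem,
\begin{equation}\label{EqnPlancherel}
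mA=\frac1\pi\int_0^\infty\big\|T(-\tfrac12+\mathrm i\omega)\big\|_F^2\,d\omega .
\end{equation}

\subsection{Proof of Theorem~\ref{ThmMain}(a)}

If $A$ is small, then few nodes can respond at any given high frequency, and signals at that frequency are strongly attenuated before they reach a typical node. On the other hand, $T(0)=\Pi$ forces transmission at $z=0$, and analyticity limits how far these two behaviors can differ. Poisson integrals are a classical source of such limits in control theory~\cite{Freudenberg,Middleton}. We begin by bounding the entries of $L$.

\begin{lemma}\label{LemEntries}
Let $\Delta=(2\rho+1)^d$. Every admissible $L$ satisfies $A\ge1-1/m$ and $\sum_{u,v}|L(u,v)|\le2\Delta mA$.
\end{lemma}

\begin{proof}
Equation~\eqref{EqnLyap} can be rewritten as $(L-P)(L-P)^T=P^2-P$. Hence each nonzero eigenvalue of $P$ is at least $1$. If $Pf=0$, then~\eqref{EqnLyap} gives $L^Tf=0$, so $f$ is constant. Thus $P$ has rank $m-1$, which proves the first claim.

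The singular values of $L-P$ are $\sqrt{\lambda^2-\lambda}\le\lambda$, where $\lambda$ runs over the eigenvalues of $P$. The nuclear norm of $L$ is therefore at most $2\trace(P)$. The matrix of signs of $L$ has at most $\Delta$ nonzero entries in each row and column, so its operator norm is at most $\Delta$. The second claim follows from the duality of these two norms.
\end{proof}

This settles the case $d\ge3$. For $d\le2$, we may assume that $1/2\le A\le m$. For $\omega>0$ and $z=-\frac12+\mathrm i\omega$, define
\[
\eta_u(\omega):=\mathbb I\Big[\sum_v\big(|L(u,v)|+|L(v,u)|\big)>\frac\omega8\Big]+\|T(z)e_u\|^2,
\qquad \eta(\omega):=\frac1m\sum_u\eta_u(\omega).
\]
Lemma~\ref{LemEntries} and~\eqref{EqnPlancherel} give
\begin{equation}\label{EqnBudget}
\int_0^\infty\eta(\omega)\,d\omega\le(32\Delta+\pi)A.
\end{equation}

Let $f$ be the indicator vector of $\{u:u_1>N/2\}$, and let $g(z)=T(z)f$. Put $U=\{u:N/8\le u_1\le3N/8\}$ and $D=\lfloor N/(20\rho)\rfloor$. Then $|U|\ge m/5$ for large $N$, and $f$ vanishes within distance $2D\rho$ of $U$. For $o\in U$ and $1\le i\le D$, the $i$th \emph{shell} around $o$ consists of the nodes whose $\ell_\infty$ distance from $o$ lies in $(2(i-1)\rho,\,2i\rho]$. A shell is \emph{quiet} at frequency $\omega$ if the sum of $\eta_u(\omega)$ over its nodes is less than $1$. Let $k_o(\omega)$ be the number of quiet shells around $o$.

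The next lemma uses a cutoff identity of the kind familiar from localization theory~\cite{Frohlich}.

\begin{lemma}\label{LemQuiet}
For $o\in U$ and $z=-\frac12+\mathrm i\omega$, we have $|g_o(z)|\le4^{-k_o(\omega)}\|g(z)\|$.
\end{lemma}

\begin{proof}
Suppose that shell $i$ is quiet. Let $\chi$ be the coordinate projection onto the ball of radius $(2i-1)\rho$ around $o$, and put $\Gamma=L\chi-\chi L$. By~\eqref{EqnLocal}, every nonzero entry of $\Gamma$ has both indices in the shell. The absolute row and column sums of $\Gamma$ are thus at most $\omega/8$, so its operator norm is at most $|z|/8$.

Since $(z+L)g=Lf$ and $\chi Lf=0$, we have $(z+L)\chi g=\Gamma g$, or equivalently
\[
\chi g=z^{-1}\,(I-T(z))\,\Gamma g .
\]
The columns of $T(z)$ indexed by the shell have total squared norm less than $1$. Hence $\|\chi g\|\le2\|\Gamma g\|/|z|$, which is at most a quarter of the norm of $g$ on the shell. So the norm of $g$ on the ball of radius $2(i-1)\rho$ is at most a quarter of its norm on the ball of radius $2i\rho$. For a shell that is not quiet, the same comparison holds trivially with factor $1$. Multiplying over $i$ proves the claim.
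\end{proof}

We have $|g_o(0)|=|(\Pi f)(o)|\ge1/2$. Let $d\nu=d\omega/(\pi(\omega^2+\frac14))$, which is a probability measure on $(0,\infty)$. The function $g_o$ is bounded and analytic on $\operatorname{Re}z\ge-1/2$ and has real coefficients, so the Poisson--Jensen inequality reads
\[
\log|g_o(0)|\le\int_0^\infty\log\big|g_o(-\tfrac12+\mathrm i\omega)\big|\,d\nu(\omega).
\]
By~\eqref{EqnPlancherel} and $\|f\|^2\le m$, we have $\int\|g\|^2d\nu\le4m^2A\le4m^3$. Lemma~\ref{LemQuiet} and the concavity of the logarithm now give $(\log4)\int k_o\,d\nu\le\log2+\frac12\log(4m^3)$. If $\bar k(\omega)$ denotes the average of $k_o(\omega)$ over $o\in U$, then
\begin{equation}\label{EqnJensen}
\int_0^\infty\bar k(\omega)\,d\nu(\omega)\lesssim\log m .
\end{equation}
Each node lies in the $i$th shell of $\mathcal O(i^{d-1})$ centers. By Markov's inequality, the fraction of centers $o\in U$ whose $i$th shell is not quiet is at most $C_1i^{d-1}\eta(\omega)$, for some constant $C_1$.

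\medskip\noindent{\bf Dimension one.} We have $\bar k(\omega)\ge D/2$ unless $\eta(\omega)>1/(2C_1)$. By~\eqref{EqnBudget}, the exceptional frequencies have Lebesgue measure at most $C_2A$. The other frequencies in $(0,2C_2A]$ have Lebesgue measure at least $C_2A$, and hence $\nu$-measure $\gtrsim1/A$. Thus~\eqref{EqnJensen} gives $m/A\lesssim\log m$.

\medskip\noindent{\bf Dimension two.} Each shell with index $i\le\min\{D,1/(2C_1\eta)\}$ is quiet for at least half of the centers. Hence $1+\bar k\gtrsim1/(\eta+1/N)$. By the Cauchy--Schwarz inequality,~\eqref{EqnBudget} and~\eqref{EqnJensen},
\[
(\log N)^2\le\int_1^N\frac{d\omega}{\omega^2(\eta+1/N)}\;\int_1^N(\eta+1/N)\,d\omega\;\lesssim\;A\log m .
\]
So $A\gtrsim\log m$, which completes the proof of part (a).

\subsection{Proof of Theorem~\ref{ThmMain}(b)}

We assemble $L$ from subnetworks that behave, as seen from outside, exactly like single nodes of large capacity. A quantity injected into such a subnetwork takes time to spread, but the value read from it accounts for that quantity at once. This compensation of delay is in the spirit of the Smith predictor~\cite{Smith}.

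\subsubsection{Modules and two operations on them}

A \emph{module} consists of a set $B$ of $\mu$ nodes, a matrix $L_B$ on $\real^B$ satisfying~\eqref{EqnSums} and~\eqref{EqnStable}, and two \emph{port vectors} $b,c\in\real^B$ such that
\begin{equation}\label{EqnModule}
\ones^Tb=\ones^Tc=1,\qquad c^T(z+L_B)^{-1}b=\frac1{\mu z}.
\end{equation}
We write $T_B$ for the transfer function of $L_B$, and define the \emph{profiles}
\[
p=\mu z(z+L_B)^{-1}b,\qquad q=\mu z(z+L_B^T)^{-1}c .
\]
The entries of each profile sum to $\mu$. A \emph{leaf} is a module with $L_B=I-\ones\,\ones^T/\mu$ and $b=c=\ones/\mu$. It has $p=q=\ones$ and $T_B=L_B/(z+1)$.

Both operations below rest on one identity. Let $L_0$ have resolvent $R_0=(z+L_0)^{-1}$ and transfer function $T_0$, and suppose that $Y^TR_0X=I/z$. By the determinant lemma and the Woodbury formula, $L'=L_0+XKY^T$ satisfies
\begin{equation}\label{EqnWoodbury}
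\begin{aligned}
\det(z+L')&=\det(z+L_0)\det(I+K/z),\\
T'&=T_0+(zR_0X)\,K(z+K)^{-1}\,(zY^TR_0).
\end{aligned}
\end{equation}
In particular, if $Y^TR_0b'=0$, then $(z+L')^{-1}b'=R_0b'$. The transposed statement holds if $c'^TR_0X=0$.

\medskip\noindent{\bf Extension.} Given a module $B$, a new node $u$ and a rate $w\ge2$, put $B'=B\cup\{u\}$ and
\[
L_{B'}=L_B+\frac{w\mu}{\mu+1}(b-e_u)(c-e_u)^T,\qquad b'=\frac{\mu b+e_u}{\mu+1},\qquad c'=e_u .
\]
The row and column sums remain zero. Identity~\eqref{EqnWoodbury} applies with $X=\frac{\mu}{\mu+1}(b-e_u)$, $Y=c-e_u$ and $K=w$. It shows that one of the two zero eigenvalues is replaced by $w$, and that
\begin{equation}\label{EqnExtT}
T_{B'}=T_B+\frac{h}{\mu(\mu+1)}(p-\mu e_u)(q-\mu e_u)^T,\qquad h:=\frac w{z+w}.
\end{equation}
Since $Y^TR_0b'=0$ and $q'=(\mu+1)(I-T_{B'}^T)e_u$, the new profiles are
\begin{equation}\label{EqnExtProfile}
p'=p+e_u,\qquad q'=hq+\alpha e_u,\qquad \alpha:=1+\mu(1-h).
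\end{equation}
In particular $c'^Tp'=1$, so $B'$ is a module. We call this an extension of the first kind. An extension of the second kind uses the same matrix, with $b'=e_u$ and $c'=(\mu c+e_u)/(\mu+1)$. It exchanges the roles of $p$ and $q$ in~\eqref{EqnExtProfile}.

A \emph{chain} is a sequence of extensions with a common rate and of alternating kinds. From its second step on, both port vectors are supported on the last two nodes added.

\medskip\noindent{\bf Junction.} Let $r=2^d$, and let $B_1,\dots,B_r$ be disjoint modules of sizes $\mu_1,\dots,\mu_r$. Take a set $B_0$ of $\mu_0=2r+1$ new nodes, with the zero matrix and $b_0=c_0=\ones/\mu_0$. Then~\eqref{EqnModule} also holds for $B_0$, with $p_0=q_0=\ones$. Let $B$ be the union of these sets, $\mu$ its size, and $L_0$ the direct sum of their matrices.

Choose an $(r+1)\times r$ matrix $Q$ whose columns are orthonormal and orthogonal to $(\sqrt{\mu_i})_{i=0}^r$. Choose matrices $F_1,F_2$ with $r$ columns each, which together form an orthonormal basis of the zero-sum vectors on $B_0$. Define $L_B=L_0+XKY^T$, where
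\[
\begin{aligned}
X&=\big[\;[\sqrt{\mu_0}\,b_0,\dots,\sqrt{\mu_r}\,b_r]\,Q,\;F_1,\;F_2\;\big],\\
Y&=\big[\;[\sqrt{\mu_0}\,c_0,\dots,\sqrt{\mu_r}\,c_r]\,Q,\;F_1,\;F_2\;\big],
\end{aligned}
\qquad
K=\begin{bmatrix}0&0&I\\-I&3I&3I\\0&-I&0\end{bmatrix}.
\]
The new port vectors are $b=\sum_i\mu_ib_i/\mu$ and $c=\sum_i\mu_ic_i/\mu$.

The columns of $X$ and $Y$ sum to zero, and~\eqref{EqnModule} gives $Y^TR_0X=I/z$. Since $\det(z+K)=(z+1)^{3r}$, all but one of the $3r+1$ zero eigenvalues of $L_0$ are replaced by $1$. Moreover $Y^TR_0b=0$ and $c^TR_0X=0$. It follows that $B$ is a module, with
\[
p=\sum_{i=0}^rp_i,\qquad q=\sum_{i=0}^rq_i .
\]
The upper left block of $K(z+K)^{-1}$ is $I/(z+1)^3$. Its contribution to $T_B-T_0$ is
\begin{equation}\label{EqnJunT}
\frac1{(z+1)^3}\Big[\sum_{i=0}^r\frac{p_iq_i^T}{\mu_i}-\frac{pq^T}{\mu}\Big].
\end{equation}
The other blocks contribute only to rows or columns in $B_0$. The purpose of $B_0$ is to produce the cubic decay in~\eqref{EqnJunT}, which filters out high-frequency noise.

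\subsubsection{Accounting for the entries of the transfer function}

Suppose that a module on all of $V$, with matrix $L$ and transfer function $T$, is built from leaves by these operations. For each module $B$ occurring in the construction, the $B\times B$ submatrix of $T$ has the form
\begin{equation}\label{EqnY}
T_B+y\,pq^T
\end{equation}
for a scalar function $y=y(z)$. Indeed, $y=0$ for the final module. Working backwards, equations~\eqref{EqnExtT}--\eqref{EqnJunT} give
\begin{equation}\label{EqnYRec}
y=h\Big[y'+\frac1{\mu(\mu+1)}\Big]\quad\text{at an extension},\qquad
y_i=y+\frac{1/\mu_i-1/\mu}{(z+1)^3}\quad\text{at a junction}.
\end{equation}
We charge each entry $T(u,v)$ to the step that creates the smallest module containing both $u$ and $v$.

Let $W$ be at least twice every rate used. We estimate $T$ on the region
\[
\mathcal Z:=\{z:\ |z|\ge\tfrac12,\ \ 2\operatorname{Re}z\ge-1-|z|^2/W\},
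\]
which contains the line $\operatorname{Re}z=-1/2$. For $z\in\mathcal Z$ and $1\le w\le W/2$,
\begin{equation}\label{EqnRegion}
|z+w|^2\ge\tfrac12|z|^2+w^2-w .
\end{equation}
Thus $|z+1|\gtrsim|z|$, and for $w\ge2$ we have $|h|=\Theta(\min\{1,w/|z|\})$. Note also that $1-h=zh/w$.

At an extension of the first kind, the charged entries are a row $h(y'-\frac1{\mu+1})q^T$, a column $(\alpha y'-\frac h{\mu+1})p$, and a diagonal entry $\frac{h\mu}{\mu+1}+\alpha y'$. Put $\kappa=\max\{\|p\|,\|q\|\}/\mu$, which is at least $1/\mu$. For either kind of extension, the charged entries have Frobenius norm
\begin{equation}\label{EqnExtCost}
\lesssim\ |h|(1+\kappa)+\mu|y'|\,\big(1+\mu|1-h|\big)\,\kappa .
\end{equation}

At a junction, every block of $K(z+K)^{-1}$ is $\mathcal O(1/|z|)$. Also $zR_0X=\big[\,[p_i/\sqrt{\mu_i}]_i\,Q,\,F_1,\,F_2\big]$, and similarly for $zR_0^TY$. If $\mu_1,\dots,\mu_r$ are all $\Theta(\mu)$, then by~\eqref{EqnJunT} and~\eqref{EqnY} the charged entries have norm
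\begin{equation}\label{EqnJunCost}
\lesssim\ \Big(|y|+\frac1{\mu|z|^3}\Big)\mu^2\kappa^2+\frac{1+\sqrt\mu\,\kappa}{|z|},
\end{equation}
where $y$ and $\kappa$ refer to the joined module. It remains to control $y$ and $\kappa$ along a chain.

\begin{lemma}\label{LemChain}
Consider a chain of $\ell$ extensions with rate $w$. Let $p_{\rm in}$ be the profile of its initial module, and let $\mu_{\rm out}$ and $y_{\rm out}$ belong to its last module. For $z\in\mathcal Z$, put
\[
\Lambda=\max_{0\le i\le\ell}|h|^{2i},\qquad S=\sum_{i=0}^{\ell-1}|h|^{2i}|1-h|^2 .
\]
\begin{itemize}
\item[(a)] We have $\Lambda\le e^{2\ell/w}$, $S\le2+2\ell\Lambda/w$ and $S\lesssim\ell\Lambda|z|^2/w^2$. If $|z|^2\ge4w$, then $\Lambda=1$ and $S\le4$.
\item[(b)] Each module of the chain satisfies $\|p\|^2\le\Lambda\|p_{\rm in}\|^2+2\ell\Lambda+2\mu_{\rm out}^2S$, and likewise for $q$.
\item[(c)] The module of size $\mu$ satisfies $|y|\le\Lambda|y_{\rm out}|+\Lambda\min\{|h|/\mu,\;2w/(\mu^2|z|)\}$.
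\end{itemize}
\end{lemma}

\begin{proof}
(a) Dividing~\eqref{EqnRegion} by $|z+w|^2$ gives $\frac12|1-h|^2+(1-\frac1w)|h|^2\le1$. Hence $|h|^2\le e^{2/w}$ and $|1-h|^2\le2(1-|h|^2)+2|h|^2/w$. The first bound on $S$ follows by telescoping, and the second from $1-h=zh/w$. If $|z|^2\ge4w$, then~\eqref{EqnRegion} gives $\frac14|1-h|^2+|h|^2\le1$, and we telescope again.

(b) By~\eqref{EqnExtProfile}, each step either appends an entry $1$ to $p$, or multiplies $p$ by $h$ and appends an entry $\alpha$. Entries of the latter type end up multiplied by distinct powers of $h$. Now use $|\alpha|^2\le2+2\mu_{\rm out}^2|1-h|^2$.

(c) With $k=\mu_{\rm out}-\mu$, recursion~\eqref{EqnYRec} gives
\[
y=h^ky_{\rm out}+\sum_{i=1}^k\frac{h^i}{(\mu+i-1)(\mu+i)} .
\]
The coefficients of the powers $h^i$ sum to at most $1/\mu$, which gives the first bound. They are also decreasing, and the partial sums $h+\dots+h^i=(w/z)(1-h^i)$ have modulus at most $2\Lambda w/|z|$. Summation by parts gives the second bound.
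\end{proof}

\subsubsection{Dimension one}

Start from the leaf $\{1\}$, and add the nodes $2,\dots,m$ in a single chain with rate $w=20m/\log m$. Each extension involves at most three consecutive nodes, so $L$ is admissible for range $2$.

Applying Lemma~\ref{LemChain}(b) to initial segments of the chain gives $\kappa^2\lesssim\Lambda+S$ at every step. Since $y_{\rm out}=0$, part (c) gives $\mu|y'|(1+\mu|1-h|)\le3\Lambda|h|$, and also $|T(1,1)|\le\Lambda|h|$. By~\eqref{EqnExtCost},
\[
\|T(z)\|_F^2\lesssim m\,\Lambda^2(\Lambda+S)\,|h|^2 .
\]
We insert this in~\eqref{EqnPlancherel}. Where $|z|^2\ge4w$, the bound is $\mathcal O(m|h|^2)$, whose integral is $\mathcal O(mw)$. The other frequencies form an interval of length at most $2\sqrt w$, on which $\Lambda\le m^{1/10}$ and $S\lesssim\Lambda\log m$. Therefore
\[
A\lesssim w+\sqrt w\,m^{3/10}\log m\lesssim m/\log m .
\]

\subsubsection{Higher dimensions}

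\noindent{\bf Layout.} Let $d\ge2$, and choose $J$ with $6\cdot2^J\le N<12\cdot2^J$. Cut each axis into $2^J$ intervals with lengths between $6$ and $12$. This divides the lattice into \emph{cells}, indexed by $\{1,\dots,2^J\}^d$. A \emph{cube of level $j$} is a dyadic block of cells $\prod_i(a_i2^j,(a_i+1)2^j]$. For $j\ge1$, its \emph{hub} is the cell with coordinates $(2a_i+1)2^{j-1}$. For $1\le j<J$, connect this hub to the hub of the parent cube by a path of $\ell_j=d\,2^{j-1}$ steps, which corrects the coordinates one after another.

For each path, reserve one node in each of its cells after the first. In each hub, reserve $2^{d+1}+1$ further nodes. To see that there is room, note that every cell on a level-$j$ path has at least $d-1$ coordinates with $2$-adic valuation $j-1$ or $j$. The first two coordinates of a cell therefore leave at most four choices of $j$. A path stays in its parent cube, so a cell meets at most $2^d$ paths of each level. Finally, a cell is the hub of at most one cube. In total, at most $6\cdot2^d+1<6^d$ nodes of any cell are reserved.

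The module of a level-$0$ cube is the leaf formed by its unreserved nodes. For a cube of level $j\ge1$, join the modules of its $2^d$ children, using the nodes reserved at its hub as $B_0$. If $j<J$, extend the result by a chain along its path, with rate
\[
w_j:=4d\sqrt{M_j},\qquad\text{where }M_j:=2^{jd}.
\]
All modules formed at level $j$ have size $\Theta(M_j)$. We take $W=2w_J=\Theta(\sqrt m)$.

A junction involves only cells within distance $1$ of its hub. The first two steps of the following chain involve these cells and a cell within distance $2$ of the hub. Each later step involves three consecutive cells of the path. Thus coupled nodes lie in cells at distance at most $3$, and are themselves at distance less than $48$. Hence $L$ is admissible.

\medskip\noindent{\bf Estimates at each level.} Fix $z\in\mathcal Z$. Since $w_j\ge8\ell_j$, every chain has $\Lambda\le e^{1/4}<3/2$. We claim that all modules of level $j$ satisfy
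\begin{equation}\label{EqnLevels}
\kappa^2\lesssim\kappa_j^2:=\min\Big\{1,\frac{2^j|z|^2}{M_j}\Big\},\qquad
|y|\lesssim\psi_j:=\frac1{M_j|z|^3}+\frac{w_j}{M_j^2|z|}.
\end{equation}

For the first claim, let $s_j$ be the largest squared norm of a profile at level $j$. Lemma~\ref{LemChain}(a) gives $S\lesssim\kappa_j^2$, and $|z|\ge1/2$ gives $\ell_j\lesssim M_j^2\kappa_j^2$. By part (b) of the lemma,
\[
s_j\le\tfrac32\,2^ds_{j-1}+\mathcal O(M_j^2\kappa_j^2),\qquad s_0\lesssim\kappa_0^2 .
\]
The quantity $M_j^2\kappa_j^2$ grows by a factor of at least $2^{d+1}>\frac32\,2^d$ per level. Hence $s_j\lesssim M_j^2\kappa_j^2$.

For the second claim, let $t_j$ be the largest value of $|y|$ at level $j$. By~\eqref{EqnYRec} and Lemma~\ref{LemChain}(c), we have $t_J=0$ and $t_j\le\frac32t_{j+1}+\mathcal O(\psi_j)$. Since $\psi_{j+1}\le\psi_j/4$, it follows that $t_j\lesssim\psi_j$.

\medskip\noindent{\bf Summing the charges.} At an extension of level $j$, we have $M_j\psi_j\lesssim1/|z|\lesssim|h|$ and
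\[
M_j^2\psi_j|1-h|\,\kappa_j=\Big(\frac{M_j}{w_j|z|^2}+1\Big)|h|\,\kappa_j\lesssim\frac{2^{j/2}}{|z|}+|h| .
\]
By~\eqref{EqnExtCost}, the squared norm of the charged entries is $\lesssim\Phi_j(|z|)$, where
\[
\Phi_j(t):=\min\{1,M_j/t^2\}+2^j/t^2 .
\]
At a junction of level $j$, the bound~\eqref{EqnJunCost} is $\lesssim(2^j+\sqrt{M_j}\,\kappa_j)/|z|$, whose square is $\lesssim2^j\Phi_j(|z|)$. The entries charged to a leaf have squared norm $\lesssim|z|^{-2}\le\Phi_0(|z|)$. There are $\mathcal O(m/M_j)$ cubes of level $j$, each with $\mathcal O(2^j)$ extensions. We conclude that
\begin{equation}\label{EqnPointwise}
\|T(z)\|_F^2\lesssim\Phi(|z|):=m\sum_{j=0}^J\frac{2^j}{M_j}\,\Phi_j(|z|)\qquad\text{for all $z\in\mathcal Z$.}
\end{equation}
The function $\Phi$ is decreasing. Since $2^j\le\sqrt{M_j}$,
\begin{equation}\label{EqnIntegral}
\int_0^\infty\Phi(\max\{t,\tfrac12\})\,dt\lesssim m\sum_{j=0}^J\frac{2^j}{\sqrt{M_j}}=m\sum_{j=0}^J2^{j(1-d/2)}\lesssim m\,\varphi_d(m).
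\end{equation}
Together with~\eqref{EqnPlancherel}, this proves that $A\lesssim\varphi_d(m)$.

\medskip\noindent{\bf Constant step sizes.} Let $0<\epsilon\le1/W$. The nonzero eigenvalues of $L$ lie in $[1,W/2]$. On the circle $|1+\epsilon z|=1-\epsilon/2$, we therefore have the convergent expansion
\[
T(z)=\sum_{k\ge0}\epsilon L(I-\epsilon L)^k\,(1+\epsilon z)^{-k-1}.
\]
By Parseval's identity, the left side of~\eqref{EqnDiscrete} is $\lesssim\epsilon\oint\|T(z)\|_F^2\,|dz|$. On the circle, $|z|\ge1/2$ and $2\operatorname{Re}z=-1+\epsilon/4-\epsilon|z|^2$, so the circle lies in $\mathcal Z$. A point at arc distance $t$ from $-1/2$ has $|z|\ge\frac12|z+\frac12|\ge t/\pi$. The bounds~\eqref{EqnPointwise} and~\eqref{EqnIntegral} now give~\eqref{EqnDiscrete}, which completes the proof.

\section{Discussion}\label{SecDiscuss}

For node-based noise on lattices of sufficiently large constant range, we determined the order of the smallest asymptotic MSE that a fixed average-preserving matrix can achieve. The inverse spectral gap is the right answer for symmetric matrices. For general matrices in the plane the answer is $\log m$, with each dyadic scale contributing a constant.

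Two nearest-neighbor cases remain open. On the ring, our bounds are $m/\log m$ and $m$. On the four nearest-neighbor grid, the lower bound $\log m$ holds, but our construction needs longer links; we have not tried to minimize the constant $48$. The matrices are also designed with knowledge of the whole graph, and they rely on exact cancellations. It would be useful to know how much of the gain survives errors in the weights, link failures, or saturation of the quantizer.

\appendix

\section{Proof of Lemma~\ref{LemClasses}}\label{AppClasses}

Let $f(u)=u_1-(N+1)/2$, so that $f\perp\ones$ and $\|f\|^2=\Theta(mN^2)$.

(a) If $L$ is symmetric and admissible, then by Lemma~\ref{LemEntries},
\[
\tfrac12\|f\|^2\le f^TLf=-\tfrac12\sum_{u,v}L(u,v)\,(f(u)-f(v))^2\le\rho^2\Delta mA .
\]
Hence $A\gtrsim N^2$. Conversely, divide the combinatorial Laplacian of the nearest-neighbor grid by its spectral gap, which is $\Theta(N^{-2})$. The nonzero eigenvalues then lie between $1$ and $\mathcal O(N^2)$. As in~\cite{RW}, the bound $\lambda^2/(2\lambda-1)\le\lambda$ gives $A\lesssim N^2$.

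(b) If the weights are non-negative, then $-L$ generates a Markov process $(Z_s)$ with uniform stationary law. Started from this law, it makes on average $s\trace(L)/m\le2\Delta As$ jumps by time $s$. Each jump changes $f$ by at most $\rho$, and the range of $f$ is less than $N$. Thus
\[
\|f\|^2-f^Te^{-sL}f=\frac m2\,\Exs\big(f(Z_s)-f(Z_0)\big)^2\le mN\rho\Delta As .
\]
For $s=c_0N/A$ with a small constant $c_0$, it follows that $\|e^{-sL}\Pi\|_F\ge1/2$. On the other hand, the Cauchy--Schwarz inequality gives
\[
\|e^{-sL}\Pi\|_F^2=\Big\|\int_s^\infty e^{-tL}L\,dt\Big\|_F^2\le e^{-s}mA .
\]
So $c_0N/A\le\log(4mA)$, which implies $A\gtrsim N/\log m$.

\section{Analysis of the ring example}\label{AppRing}

The matrix of Section~\ref{SecRing} satisfies~\eqref{EqnLocal} and~\eqref{EqnSums} by inspection. Put $h=w/(z+w)$, $H=\sum_{i=0}^{m-2}h^i$ and $\bar h=(1+H)/m$. Solving the two triangular systems gives
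\begin{align*}
p&:=z(z+L_0)^{-1}(e_1-e_m)=(1,h,\dots,h^{m-2},-H)^T,\\
q&:=z(z+L_0^T)^{-1}(e_1-e_m)=(H,-h^{m-2},\dots,-h,-1)^T .
\end{align*}
By the formulas for a rank-one perturbation,
\[
\det(z+L)=z\,(z+w)^{m-2}\,(z+\bar h),\qquad T=T_0+\frac{pq^T}{m(z+\bar h)} .
\]
For $\operatorname{Re}z\ge-1/2$ and $i\le m$, we have $|h|^i\le2$ and $|1-h^i|\le2m|z|/w\le|z+1|/4$. Hence $|z+\bar h|\ge\frac34|z+1|$, and $L$ is admissible. Since $\|p\|,\|q\|\lesssim m$, the rank-one term has norm $\lesssim m/|z+1|$.

Now let $\operatorname{Re}z=-1/2$. The first row of $T_0$ is zero. For $1<i<m$, row $i$ has the entries $-h^{i-1}$ in column $1$, $-(1-h)h^{i-k}$ in the columns $1<k<i$, and $h$ in column $i$. By Lemma~\ref{LemChain}(a), its norm is $\lesssim|h|$. Row $m$ has the entries $(w/z)(1-h^{m-2})$ in column $1$ and $-h^{m-k}$ in the columns $1<k<m$. Altogether $\|T\|_F^2\lesssim m|h|^2+m^2/|z|^2$, and~\eqref{EqnPlancherel} gives $A\lesssim m$.

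\end{document}
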